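# The Capacity of the Shotgun Sequencing Channel with Insertions, Deletions and General Read Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded shotgun sequencing, a stored string of length $n$ must be recovered from unordered, overlapping reads taken at random positions. The capacity is known for noise-free reads, while the published bounds for reads with erasures do not meet. We give a multi-letter capacity formula, with a strong converse, for reads that pass independently through an arbitrary channel. We assume only that there are $O(n/\log n)$ reads, each spanning $n^{o(1)}$ symbols. For reads of logarithmic length with insertions, deletions and substitutions that depend on a bounded context, we reduce the formula to an expression free of $n$ and find the critical read length. For these channels, every rate below capacity is achieved in polynomial time, with a degree that depends on the rate. For input-independent erasures with any dependence inside a read, we determine the best and worst possible capacities at a given number of unerased symbols per read.

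## I. Introduction

A DNA storage system is read by a sequencer that cannot process a long molecule in one pass. In shotgun sequencing, it returns many short *reads*, which start at unknown positions, overlap one another and contain errors. The decoder has to place the reads while it corrects them. The errors of real sequencers have memory: bases are inserted and deleted, and the signal of a nanopore depends on several consecutive bases [1], [2].

The mathematical study of assembly goes back to Lander and Waterman [3]. Motahari *et al.* [4] found the read length and coverage needed to assemble a random string, and Ganguly *et al.* [5] studied approximate assembly under edit errors. Ravi *et al.* [6] introduced the coded problem. For $K$ noise-free reads of length $L=\bar L\log n$, with $\bar L\ge1$ and coverage depth $c=KL/n$, they proved that the capacity is $1-e^{-c(1-1/\bar L)}$.

Narayanan *et al.* [7] added independent erasures to this model and obtained achievable rates. Ali *et al.* [8] proved a converse by letting a genie merge all overlapping reads into *islands*. Their bound does not match that of [7]. They point to the dependence among the erasures in an island as an obstacle, and they ask for the capacity under other kinds of noise.

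More is known when the fragments are disjoint or identical. Shuffled strands with memoryless noise are treated in [9]–[11]. Liu and Raviv [12] recently found the capacity of the torn-paper channel with bit flips, proving a conjecture from [13]. Efficient capacity-achieving codes are known for the noise-free torn-paper channel [14], [15]. These results cover neither partial overlaps nor synchronization errors.

This work determines the optimal rate for every read channel, provided that the noise is independent across reads, $K=O(n/\log n)$ and $L=n^{o(1)}$ (Theorem 1). The answer is a multi-letter formula on a short stretch of the input. One partitions the reads of that stretch into groups, credits each group with the information it carries in excess of $\log n$ bits, and takes the least favourable partition. We evaluate this formula in two settings.

- For insertion, deletion and substitution noise with bounded context and $L=\bar L\log n$, the capacity is a functional of multi-trace mutual informations (Theorem 2). It is approached by polynomial-time codes, and it is positive exactly when one read can carry more than $\log n$ bits. For rare deletions, we obtain its first-order term explicitly.
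- For input-independent erasures with any dependence inside a read, uniform inputs are optimal (Theorem 3). At a given number of unerased bits, contiguous reads are the worst case. Long sparse reads are the best case, and their capacity has a closed form.

Several ingredients come from earlier work. The minimum over partitions is the Dilworth truncation of submodular optimization [16]. For noise-free reads it selects the constrained genie of [6]. The converse is an information-spectrum argument [17]. It replaces the output distribution by a member of a small family, as [12] does for bit flips, and we obtain such a family for any channel by sampling the codeword. Cutting a read at fixed input positions is Dobrushin's device [18], and the codes use Forney's concatenation [19]. The advantage of gapped probes was observed for sequencing by hybridization in [20].

Section II gives the model and the results. Sections III–V prove the three theorems, and Section VI concludes. The claims and corollaries are proved in the appendices.

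*Notation:* We write $\log$ for $\log_2$, $[n]$ for $\{1,\dots,n\}$, $z^+$ for $\max(z,0)$ and $Y_B$ for $(Y_i)_{i\in B}$. The symbol $|\cdot|$ denotes cardinality, length or Lebesgue measure. Unless stated otherwise, limits are taken as $n\to\infty$, and $n$ is assumed large.

## II. Preliminaries and Main Results

The input is a string $\underline x\in\{0,1\}^n$ with cyclic indices. A *read channel* $V$ is any channel from $\{0,1\}^L$ to a countable set, and it may depend on $n$. The starting positions $S_1,\dots,S_K$ are independent and uniform on $[n]$. The read $Y_i$ is the output of $V$ on $(x_{S_i},\dots,x_{S_i+L-1})$, with independent noise for different $i$. The receiver sees $(Y_1,\dots,Y_K)$ but not the positions, which is equivalent to seeing the multiset of reads. Random read lengths, quality scores, unknown orientation and sequence-dependent loss of reads can all be included in $V$. Throughout, we assume
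$$K=O(n/\log n),\qquad L=n^{o(1)}.\tag{1}$$

Let $R_n(\varepsilon)$ be the largest rate of a length-$n$ code with average error probability at most $\varepsilon$. If $R_n(\varepsilon)\to C$ for every $\varepsilon\in(0,1)$, then the capacity is $C$ and the strong converse holds.

The channel $\mathsf{SSE}(\delta)$ of [7], [8] erases each bit of each read independently with probability $\delta$. With $\delta_e=e^{-c(1-\delta)}-e^{-c}$, the converse of [8] states that $C=0$ if $\bar L<c/(c-\delta_e)$, and that otherwise
$$C\le(1-\delta_e)(1-e^{-c})-\frac c{\bar L}e^{-c}.\tag{2}$$

### A. Arbitrary read channels

Let the integer $m$ satisfy
$$\max(L,\log n)\le m=n^{o(1)}.\tag{3}$$

**Definition 1.** Let the *block* $U=(x_1,\dots,x_m)$ have distribution $P$, and let $\mathcal R$ be the set of reads lying entirely inside it. For $B\subseteq\mathcal R$, the information density of $B$ is
$$\imath(B)=\log\frac{\Pr(Y_B\mid U,S_B)}{\Pr(Y_B\mid S_B)}.$$
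With $\mathcal P$ ranging over the partitions of $\mathcal R$, define
$$\rho=\min_{\mathcal P}\sum_{B\in\mathcal P}\big(\imath(B)-\log n\big)^+,\qquad \mathsf C_m=\frac1m\sup_P\mathbb E[\rho].\tag{4}$$

The partition with one part gives the first bound below. The other two follow from it, using $(\log z)^+\le z\log e$ for the last:
$$0\le\rho\le\log\frac1{P(U)},\qquad \mathsf C_m\le1,\qquad \mathbb E(\rho-2m)^+\le2^{-m}\log e.\tag{5}$$

**Theorem 1.** *Let $V$ be any read channel, and assume (1) and (3).*

*(a) For every $\varepsilon\in(0,1)$,*
$$|R_n(\varepsilon)-\mathsf C_m|\le 2L/m+o(1).$$
*In particular, $R_n(\varepsilon)=\mathsf C_m+o(1)$ for $m=L\lceil\log n\rceil$.*

*(b) If $m=O(\log n)$ and $\eta>0$ is fixed, the rate $\mathsf C_m-L/m-\eta$ is achieved with vanishing error probability by codes described by tables of polynomial size. Encoding and decoding use polynomially many arithmetic operations and evaluations of $V$.*

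### B. Insertions, deletions and substitutions

**Definition 2.** A *local channel* is given by a context length $k\ge1$ and, for each $w\in\{0,1\}^k$, a distribution $\omega(\cdot\mid w)$ on finite strings over a finite alphabet. The empty string is allowed, and all mean lengths are less than a constant $A$. On input $x_1\dots x_L$, the output is the concatenation of independent strings $Z_j\sim\omega(\cdot\mid x_j\dots x_{j+k-1})$, for $j\in[L-k+1]$.

The case $k=1$ includes the usual insertion, deletion, substitution and erasure channels. Larger $k$ allows nanopore models with quantized levels and independent dwell times.

Let $L/\log n\to\bar L>0$ and $KL/n\to c>0$, and put $\beta=c/\bar L$. For a distribution $p$ on $\{0,1\}^b$, let $I_d(p)$ be the mutual information between a word drawn from $p$ and $d$ independent outputs of the local channel on that word. Thus $I_0(p)=0$.

We now measure positions in units of $\log n$. A *profile* $\mathbf p=(p_t)_{t\in[0,T]}$ is a piecewise constant family of distributions on $\{0,1\}^b$. Let $\Pi$ be a Poisson process of rate $\beta$ on $[0,T-\bar L]$. For $B\subseteq\Pi$, let $d_B(t)$ count the points $s\in B$ with $s\le t<s+\bar L$. With $\mathcal P$ ranging over the partitions of $\Pi$, define
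$$F_{\mathbf p}(B)=\frac1b\int_0^TI_{d_B(t)}(p_t)\,dt,\qquad C_{b,T}=\frac1T\sup_{\mathbf p}\mathbb E\min_{\mathcal P}\sum_{B\in\mathcal P}\big(F_{\mathbf p}(B)-1\big)^+.\tag{6}$$

**Theorem 2.** *Fix a local channel and $c,\bar L>0$.*

*(a) The capacity is $C=\lim_{b,T\to\infty}C_{b,T}$, and the strong converse holds. For $b\ge2k$ and $T>\max(1,\bar L)$,*
$$|C-C_{b,T}|\le\frac{2\bar L}T+\kappa c\,\frac{\log b}b,\tag{7}$$
*where $\kappa$ depends only on $k$ and $A$.*

*(b) For every $R<C$, a randomized polynomial-time construction gives, with probability $1-o(1)$, a code of rate at least $R$ with error probability $o(1)$ and polynomial-time encoding and decoding. The degree of the polynomial depends on $R$. An arithmetic operation or an evaluation of $\omega$ counts as one step.*

Let $C_1=\lim_{b\to\infty}b^{-1}\max_pI_1(p)$. For the deletion channel, this is its ordinary capacity [18].

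**Corollary 1.** *For a local channel, $C=0$ if $\bar LC_1\le1$. If $\bar LC_1>1$, then*
$$C_1\Big(1-e^{-c\left(1-1/(\bar LC_1)\right)}\Big)\le C\le c\Big(C_1-\frac1{\bar L}\Big).$$

The critical value of $\bar L$ is therefore $1/C_1$ at every constant coverage depth. The two bounds have the same slope at $c=0$, so a closed form for $C$ under deletions would give one for the deletion channel itself. When deletions are rare, (6) can be evaluated to first order.

**Corollary 2.** *Fix $c>0$ and $\bar L>1$. Let each bit of each read be deleted independently with probability $\delta$, and put $z=e^{-c(1-1/\bar L)}$. As $\delta\to0$,*
$$C=1-z-(\Gamma+o(1))\,\delta\log\frac1\delta,\qquad \Gamma=\beta\,\mathbb E(\Delta+\Delta'-\bar L)^+.$$
*Here $\Delta,\Delta'$ are independent exponential variables of rate $\beta$, each replaced by $\bar L$ when it exceeds $\bar L-1$. For $\bar L\le2$, we have $\Gamma=2z(1-z)+\beta(2-\bar L)z^2$.*

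For example, $\bar L=1.75$ and $c=5$ give $\Gamma\approx0.22$, although only a fraction $ce^{-c}\approx0.034$ of the input is covered by exactly one read. The difference comes from overlaps that are too short to be recognized.

### C. Erasures

For $\mathsf{SSE}(\delta)$ we have $I_d(p)\le b(1-\delta^d)$, with equality for uniform $p$. Theorem 2 gives
$$C_{\mathsf{SSE}(\delta)}=\lim_{T\to\infty}\frac1T\,\mathbb E\min_{\mathcal P}\sum_{B\in\mathcal P}\Big(\int_0^T\big(1-\delta^{d_B(t)}\big)dt-1\Big)^+.\tag{8}$$
This vanishes exactly when $\bar L(1-\delta)\le1$. Otherwise, the partition into islands gives the upper bound $1-e^{-c(1-\delta)}-\beta e^{-c}$, which is already below (2) by $\delta_ee^{-c}$.

More generally, an *erasure process* erases a random subset of the $L$ positions of a read. The subset may have any distribution that is independent of the input. Let $E_i\subseteq[n]$ be the set of positions that read $i$ covers and leaves unerased, and put $f(B)=|\bigcup_{i\in B}E_i|$.

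**Theorem 3.** *Consider an erasure process, assume (1), and fix $\varepsilon\in(0,1)$.*

*(a) With $m=L\lceil\log n\rceil$,*
$$R_n(\varepsilon)=\frac1m\,\mathbb E\min_{\mathcal P}\sum_{B\in\mathcal P}\big(f(B)-\log n\big)^++o(1).$$

*(b) Suppose that $|E_1|/\log n\to\ell>1$ in mean and that $K\ell\log n/n\to\lambda>0$. Then*
$$1-e^{-\lambda(1-1/\ell)}-o(1)\le R_n(\varepsilon)\le\min\big\{\lambda(1-1/\ell),\,1-e^{-\lambda}\big\}+o(1).$$

*(c) The lower bound in (b) is attained when the unerased positions form a fixed interval. The upper bound is attained by $\mathsf{SSE}(\delta)$ with $L/\log n\to\infty$ and $1-\delta=\ell\log n/L$.*

The quantity $1-e^{-\lambda}$ is the fraction of the input that is seen at all. Above a finite coverage, sparse reads therefore lose no rate by being unordered. For $\ell=1.75$ and $\lambda=3$, the two extremes are about $0.72$ and $0.95$.

## III. Proof of Theorem 1

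We prove a slightly stronger statement, which is needed for Theorem 2. A *hint* is an extra observation $G_i$, with at most $J$ possible values, attached to each read in $\mathcal R$. The pairs $(Y_i,G_i)$ are generated independently from the block and the starting position, and $Y_i$ keeps its original law. In this section, $\imath$, $\rho$ and $\mathsf C_m$ are computed with $(Y_i,G_i)$ in place of $Y_i$. The rate $R_n(\varepsilon)$ still refers to the channel without hints. We show that
$$\mathsf C_m-\frac Lm-\frac{K\log J}n-o(1)\le R_n(\varepsilon)\le\mathsf C_m+\frac{2L}m+o(1).\tag{9}$$
Theorem 1(a) is the case $J=1$. The argument is organized as follows.

- By (1) and (3), $K\log m=o(n)$. The position of a read within its block is thus almost free to describe, and only the identity of the block is costly.
- For the converse, a group of reads that fits many blocks of the codeword is predictable from a small sample of those blocks. A group that fits few blocks spends about $\log n$ bits on selecting one.
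- For achievability, we score each candidate block by (4). The minimum over partitions keeps the score of a false block small, whatever the true origins of the reads.

### A. Proving the upper bound in (9)

Put $N=\lfloor n/m\rfloor$ and $\nu=K/N=O(m/\log n)$. Cut the first $Nm$ positions of $\underline x$ into blocks $u_1,\dots,u_N$. Call a read *interior* if it lies inside one block.

Consider a genie-aided channel. For an interior read, its output $\xi_i$ consists of $Y_i$, $G_i$ and the offset of the read in its block. For any other read, $\xi_i$ is a blank. Give each interior read the index of its block as a hidden *label*, and give each blank a uniformly random label. The labels are then independent and uniform on $[N]$. Given the labels, the outputs are independent, and an output with label $a$ has law $W(\cdot\mid u_a)$ for one channel $W$.

Let $\mathcal K_a$ be the set of reads with label $a$, and write
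$$W(\xi_B\mid u)=\prod_{i\in B}W(\xi_i\mid u),\qquad Q_P(\xi_B)=\sum_uP(u)W(\xi_B\mid u).$$
For $B\subseteq\mathcal K_a$, the information density is $\imath(B)=\log\big(W(\xi_B\mid u_a)/Q_P(\xi_B)\big)$, because the probabilities of offsets and blanks cancel. Let $\rho_a$ be the minimum in (4) over partitions of $\mathcal K_a$. Blanks do not change its value.

Define the *rank* of block $a$ for the outputs $\xi_B$ by
$$\mathrm{rk}(a,\xi_B)=\big|\{a'\in[N]:W(\xi_B\mid u_{a'})\ge W(\xi_B\mid u_a)\}\big|.$$
Sorting the blocks by likelihood shows that
$$\sum_{a=1}^N\frac1{\mathrm{rk}(a,\xi_B)}\le1+\ln N.\tag{10}$$

The following claim is proved in Appendix A.

**Claim 1.** *For every $\underline x$ there is a list of $\lceil N/\log n\rceil$ blocks, called its dictionary, whose empirical distribution $\hat P$ has the following property. With probability at least $1-1/n$, for every $a$ and every nonempty $B\subseteq\mathcal K_a$ with $\mathrm{rk}(a,\xi_B)\ge32m^2$,*
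$$Q_{\hat P}(\xi_B)\ge\frac{\mathrm{rk}(a,\xi_B)}{2N}\,W(\xi_B\mid u_a).$$

Take a code with $M$ messages and average error probability at most $\varepsilon$. We discard messages in three steps.

1. Keep the messages that are decoded correctly with probability at least $(1-\varepsilon)/2$. They form at least a fraction $(1-\varepsilon)/2$ of the code.
2. Keep a largest class of these messages whose codewords have the same dictionary, agree on the first and last $L$ bits of every block, and agree outside the blocks. This costs at most $2LN+o(n)$ bits. Non-interior reads now have the same law for every message, so the genie-aided receiver can simulate them and run the original decoder.
3. Let $P_0$ be the law of a random block of a random codeword in this class, and put $P(u)=(1-1/n)P_0(u)+2^{-m}/n$. Compute $\imath$ and $\rho_a$ with this $P$. Since $\rho_a\ge0$, the average over the class of $\mathbb E[\sum_a\rho_a]$ is at most $Nm\mathsf C_m/(1-1/n)\le n\mathsf C_m+2$. Keep the messages for which this expectation is at most $n\mathsf C_m+3$. By Markov's inequality, they form at least a fraction $1/(n+3)$ of the class.

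The number $M'$ of remaining messages satisfies $\log M'\ge\log M-2LN-o(n)$.

By (5), $0\le\rho_a\le m+\log n\le2m$. Changing the label and output of one read changes $\sum_a\rho_a$ by at most $4m$. By the bounded differences inequality, for each remaining message,
$$\sum_a\rho_a\le\gamma:=n\mathsf C_m+n^{2/3}\tag{11}$$
with probability $1-o(1)$.

Put $\tilde Q=(Q_P+Q_{\hat P})/2$, which does not depend on the message. On the event of Claim 1, every nonempty $B\subseteq\mathcal K_a$ satisfies
$$W(\xi_B\mid u_a)\le\frac{128m^3N}{\mathrm{rk}(a,\xi_B)}\,2^{(\imath(B)-\log n)^+}\,\tilde Q(\xi_B).\tag{12}$$
For rank at least $32m^2$, this follows from the claim. For smaller rank, it follows from $W(\xi_B\mid u_a)=n2^{\imath(B)-\log n}Q_P(\xi_B)$ and $n\le2mN$.

Fix a remaining message $w$. With probability at least $(1-\varepsilon)/4$, decoding succeeds, (11) holds and the event of Claim 1 holds. For each such outcome, combine minimizing partitions of the sets $\mathcal K_a$ into one partition $\mathcal P$ of $[K]$. The labels are determined by $\mathcal P$ and one label $a_B$ for each part.

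Let $\varphi(w\mid\xi)$ be the probability that the decoder returns $w$ on seeing $\xi$. Applying (12) to each part, and then (11) and (10), gives
$$\begin{aligned}
\frac{1-\varepsilon}4&\le\sum_\xi\varphi(w\mid\xi)\sum_{\mathcal P}\sum_{(a_B)}N^{-K}2^\gamma\prod_{B\in\mathcal P}\frac{128m^3N\,\tilde Q(\xi_B)}{\mathrm{rk}(a_B,\xi_B)}\\
&\le2^\gamma\big(128m^3(1+\ln N)\big)^K\sum_{\mathcal P}N^{|\mathcal P|-K}\sum_\xi\varphi(w\mid\xi)\prod_{B\in\mathcal P}\tilde Q(\xi_B).
\end{aligned}$$

Now sum over $w$. For each $\mathcal P$, the product $\prod_B\tilde Q(\xi_B)$ is a probability distribution on $\xi$, so the last sum contributes at most $1$ in total. A partition with $K-j$ parts is specified by $j$ elements that each point to the least element of their part. Hence
$$\sum_{\mathcal P}N^{|\mathcal P|-K}\le\sum_j\binom Kj\Big(\frac KN\Big)^j=(1+\nu)^K.$$
We obtain $\log M'\le\gamma+O(K\log m)+O(1)=n\mathsf C_m+o(n)$. This proves the upper bound in (9).

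### B. Proving the lower bound in (9)

Now put $N=\lfloor n/(m+L)\rfloor$ and again $\nu=K/N$. A codeword consists of blocks $U_1,\dots,U_N$ of length $m$, each followed by $L$ zeros, with further zeros at the end. No read meets two blocks. Label each read by the block it meets, or uniformly at random if it meets none. The labels are again independent and uniform, and a read with label $a$ has law $\bar W(\cdot\mid U_a)$ for one channel $\bar W$. The output of $\bar W$ is the read alone, with no offset or hint.

Fix a small $\eta>0$ and a distribution $P$ on blocks, and put $j_0=\lceil\nu/\eta\rceil$. For $u$ in the support of $P$ and $B\subseteq[K]$, define
$$\bar Q(Y_B)=\sum_{u'}P(u')\bar W(Y_B\mid u'),\qquad\bar\imath(u;B)=\log\frac{\bar W(Y_B\mid u)}{\bar Q(Y_B)},$$
with $\bar\imath=-\infty$ if the numerator is zero. For $\mathcal I\subseteq[K]$, let $\bar\rho(u;\mathcal I)$ be the minimum in (4) over partitions of $\mathcal I$, with $\bar\imath(u;\cdot)$ in place of $\imath$. The decoder gives $u$ the *score*
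$$\sigma(u)=\max_{|\mathcal I|\le j_0}\bar\rho(u;\mathcal I).$$

The next two claims, proved in Appendices B and C, assume that $U_1,\dots,U_N$ are independent with law $P$.

**Claim 2.** *The variable $\Sigma=\sum_uP(u)2^{\sigma(u)}$ satisfies $\mathbb E[\Sigma]\le(1+\nu)^{j_0}=2^{o(m)}$.*

**Claim 3.** *There are identically distributed variables $\rho'_a\in[0,2m]$ with $\sigma(U_a)\ge\rho'_a$. Each depends only on $U_a$ and on the reads with label $a$, together with their offsets. Their mean $\mu$ satisfies*
$$\mu\ge\mathbb E[\rho]-\nu\log J-3\eta m.$$

If $\mu<4\eta m$, the rate claimed in (13) below is trivially achievable, so assume otherwise.

*The code.* Divide the blocks into batches of $g=\lceil\eta^{-3}\rceil$, and put $r=\lfloor g(\mu-3\eta m)\rfloor\ge\log n$. Each batch has its own inner codebook of $2^r$ words, drawn independently from $P^g$. Any leftover blocks are drawn from $P$. The outer code is a Reed–Solomon code over $\mathbb F_{2^r}$ with one symbol per batch and rate $1-4\eta-o(1)$. It corrects a fraction $2\eta$ of symbol errors. For each batch, the decoder selects the inner word with the largest total score, and it then decodes the outer code.

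*The error probability.* Fix a message and average over the codebooks. The transmitted blocks are then independent with law $P$. Put $\tau=g(\mu-\eta m)$. A batch is decoded correctly unless a false word scores at least $\tau$ or the true word scores less than $\tau$.

By Claim 2, $\Sigma\le2^{\eta m}$ with probability $1-o(1)$. False words are independent of the reads. On this event, the probability that a given batch has a false word of score at least $\tau$ is at most
$$2^r\,\Sigma^g\,2^{-\tau}\le2^{-g\eta m}=o(1).$$
With probability $1-o(1)$, only a fraction $o(1)$ of the batches have such a word.

By Le Cam's inequality, the number of reads with one of $2g$ given labels is within total variation distance $K(2g/N)^2=o(1)$ of a Poisson variable. Any $2g$ of the variables $\rho'_a$ are therefore within distance $o(1)$ of being independent. By Chebyshev's inequality, the sum of the $\rho'_a$ over a batch is less than $\tau$ with probability at most $1/(g\eta^2)+o(1)\le\eta+o(1)$. These events are asymptotically independent for any two batches. A second use of Chebyshev's inequality shows that, with probability $1-o(1)$, they occur in at most a fraction $3\eta/2$ of the batches.

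The outer decoder therefore succeeds with probability $1-o(1)$. The rate is at least
$$\frac{\mathbb E[\rho]}{m+L}-\frac{K\log J}n-O(\eta)-o(1).\tag{13}$$
Choosing $P$ nearly optimal and letting $\eta\to0$ proves the lower bound in (9).

*The complexity.* If $m=O(\log n)$, then $\nu$, $j_0$ and $g$ are bounded. The table of $P$ and the inner codebooks have polynomial size. All values $2^{\sigma(u)}$ are found by enumerating the $2^m$ blocks and the $O(K^{j_0})$ sets $\mathcal I$. Inner decoding by exhaustive search and Reed–Solomon decoding also take polynomial time. This proves Theorem 1(b). ∎

## IV. Proof of Theorem 2

Fix $b$ and $T$, and put $m=b\lceil T\log n/b\rceil$. Cut a block into *cells* of $b$ bits. Call the first and last $k-1$ bits of a cell its *margins*.

A read is a concatenation of two kinds of pieces. A *cell piece* joins the strings $Z_j$ whose contexts lie in one cell. A *junction piece* joins those whose contexts cross one cell boundary. We use the following hint. If the read has length at most $AL$, the hint gives the boundaries between its pieces and all margin bits that it covers. Otherwise the hint is empty. By the law of large numbers, the second case has probability $o(1)$, uniformly over the input.

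There are at most $s=2\lceil L/b\rceil+4$ boundaries and at most $(k-1)s$ margin bits. Thus $J\le1+2^{(k-1)s}\binom{\lfloor AL\rfloor+s}{s}$, and
$$\frac{K\log J}n\le O\Big(c\,\frac{\log b}b\Big)+o(1),\tag{14}$$
with a constant that depends only on $k$ and $A$.

For $d\ge1$, let $I'_d(p)$ be the mutual information between a word drawn from $p$ and the observation formed by its margins and $d$ independent channel outputs. Put $I'_0=0$. Define $F'_{\mathbf p}$ and $C'_{b,T}$ by (6), using $I'_d$. Since $0\le I'_d-I_d\le2(k-1)$,
$$0\le C'_{b,T}-C_{b,T}\le2(k-1)c/b.\tag{15}$$

The following claim is proved in Appendix D.

**Claim 4.** *With these hints, $\mathsf C_m\to C'_{b,T}$. For a fixed profile $\mathbf p$, let the cells be independent, with law $p_t$ for the cell starting at position $t\log n$. Then*
$$\frac{\mathbb E[\rho]}{m}\to\frac1T\,\mathbb E\min_{\mathcal P}\sum_{B\in\mathcal P}\big(F'_{\mathbf p}(B)-1\big)^+.$$

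Combine (9), (14), (15) and Claim 4. For every $\varepsilon$, both $\liminf R_n(\varepsilon)$ and $\limsup R_n(\varepsilon)$ satisfy (7) in place of $C$. Letting $b,T\to\infty$ shows that they coincide and do not depend on $\varepsilon$. This proves part (a).

For part (b), choose $b$, $T$, a profile and $\eta$ so that (13) exceeds $R$ in the limit, for the product distribution of Claim 4. By continuity, the profile may have dyadic probabilities, so the inner codebooks can be sampled in polynomial time. The analysis in Section III-B also holds for any smaller $r\ge\log n$, so $r$ can be set from $R$ without computing $\mu$. Each likelihood $V(y\mid w)$ is found by dynamic programming in $O(L(|y|+1)^2)$ steps. Finally, the error probability averaged over the codebooks is $o(1)$, so Markov's inequality shows that almost every sampled code is good. ∎

## V. Proof of Theorem 3

*Part (a).* For uniform $P$ we have $\imath(B)=f(B)$. For any $P$, condition on the starting positions and the erasure patterns. The unerased bits of $B$ take at most $2^{f(B)}$ values, so $\mathbb E[2^{\imath(B)}]\le2^{f(B)}$. It follows that $\mathbb E(\imath(B)-f(B))^+\le\log e$.

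Use in (4) the partition that is optimal for $f$. This shows that $\mathbb E[\rho]$ exceeds its value for uniform $P$ by at most $\mathbb E|\mathcal R|\log e=o(m)$. Theorem 1 completes the proof. In the rest of this section, $P$ is uniform.

*Part (b).* The partition into singletons gives the upper bound $\lambda(1-1/\ell)$. The partition with one part gives $1-e^{-\lambda}$.

For the lower bound, let $E'_i$ be $E_i$ with its $\lceil\log n\rceil$ leftmost elements removed. None of the $\lceil\log n\rceil$ leftmost elements of $\bigcup_{i\in B}E_i$ lies in any $E'_i$ with $i\in B$. Therefore $(f(B)-\log n)^+\ge|\bigcup_{i\in B}E'_i|$, and $\rho\ge|\bigcup_{i\in\mathcal R}E'_i|$. A position at distance at least $L$ from the ends of the block lies in this union with probability
$$1-\big(1-\mathbb E|E'_1|/n\big)^K\to1-e^{-\lambda(1-1/\ell)}.$$

*Part (c).* A fixed interval gives the noise-free channel with normalized read length $\ell$ and coverage depth $\lambda$. Its capacity is $1-e^{-\lambda(1-1/\ell)}$ by [6], or by the calculation of $\phi(0)$ in Appendix F.

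For sparse reads, fix $\theta\in(0,1]$ with
$$1-e^{-\lambda\theta}<\lambda(1-1/\ell).\tag{16}$$
Order $\mathcal R$ by starting position. Let the *tail* of read $i$ be the part of $E_i$ in its last $\lfloor\theta L\rfloor$ positions. Let $D_i$ be this tail with all earlier tails removed. The sets $D_i$ are disjoint, and their union has expected size $(1-e^{-\lambda\theta}+o(1))m$.

Call read $i$ *good* if $|E_i\setminus D_i|\ge\log n$. Each element of $E_i\setminus D_i$ either lies to the left of the tail window of $i$ or belongs to an earlier tail. In both cases it lies in no $D_j$ with $j\ge i$. Applying this to the first good read of a set $B$ gives $(f(B)-\log n)^+\ge\sum_{j\in B\text{ good}}|D_j|$. Hence
$$\rho\ge\sum_{j\text{ good}}|D_j|.$$

Consider a read $i$ at distance at least $L$ from the ends of the block. Take a position at distance $vL$ from its right end, where $0<v<\theta$. The number of earlier reads whose tail windows contain this position is $(\lambda v+o(1))/(1-\delta)$ in probability. This uses $1-\delta\to0$, which makes the mean of that number diverge. Given the starting positions, the position therefore lies in $D_i$ with probability $(1-\delta)(e^{-\lambda v}+o(1))$. Distinct positions are conditionally independent, so Chebyshev's inequality gives
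$$\frac{|E_i\setminus D_i|}{\log n}\to\ell\Big(1-\int_0^\theta e^{-\lambda v}dv\Big)$$
in probability. By (16), this limit exceeds $1$.

The read is thus good with probability $1-o(1)$. Since $|E_i|/\log n$ is uniformly integrable, the reads that are not good contribute $o(m)$ to $\mathbb E\sum_i|D_i|$. We obtain $\mathbb E[\rho]/m\ge1-e^{-\lambda\theta}-o(1)$. The supremum over $\theta\in(0,1]$ satisfying (16) is the upper bound in (b). ∎

## VI. Conclusion

We have characterized the optimal rate of shotgun sequencing for any noise that acts independently on $O(n/\log n)$ reads of subpolynomial span. The formula is multi-letter in general, and its numerical value under deletions depends on multi-trace information rates that are themselves hard to compute. Our decoder for local channels runs in polynomial time, but its degree grows as the rate approaches capacity. It would be useful to know whether one fixed degree suffices. Reads of polynomial span need a different argument, because their positions within a block are no longer cheap to describe.

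## References

[1] W. Mao, S. N. Diggavi, and S. Kannan, "Models and information-theoretic bounds for nanopore sequencing," *IEEE Trans. Inf. Theory*, 2018.

[2] B. McBain, E. Viterbo, and J. Saunderson, "Information rates of the noisy nanopore channel," *IEEE Trans. Inf. Theory*, 2024.

[3] E. S. Lander and M. S. Waterman, "Genomic mapping by fingerprinting random clones: A mathematical analysis," *Genomics*, 1988.

[4] A. S. Motahari, G. Bresler, and D. N. C. Tse, "Information theory of DNA shotgun sequencing," *IEEE Trans. Inf. Theory*, 2013.

[5] S. Ganguly, E. Mossel, and M. Z. Rácz, "Sequence assembly from corrupted shotgun reads," in *Proc. IEEE ISIT*, 2016.

[6] A. N. Ravi, A. Vahid, and I. Shomorony, "Coded shotgun sequencing," *IEEE J. Sel. Areas Inf. Theory*, 2022.

[7] H. Narayanan, P. Krishnan, and N. Parekh, "On achievable rates for the shotgun sequencing channel with erasures," in *Proc. IEEE ISIT*, 2024; arXiv:2401.16342.

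[8] M. I. Ali, H. Narayanan, and P. Krishnan, "A converse for the capacity of the shotgun sequencing channel with erasures," arXiv:2509.21216, 2025.

[9] I. Shomorony and R. Heckel, "DNA-based storage: Models and fundamental limits," *IEEE Trans. Inf. Theory*, 2021.

[10] N. Weinberger and N. Merhav, "The DNA storage channel: Capacity and error probability bounds," *IEEE Trans. Inf. Theory*, 2022.

[11] A. Lenz, P. H. Siegel, A. Wachter-Zeh, and E. Yaakobi, "The noisy drawing channel: Reliable data storage in DNA sequences," *IEEE Trans. Inf. Theory*, 2023.

[12] J. Liu and N. Raviv, "The capacity of the noisy torn paper channel and the noisy shuffling channel," arXiv:2610.19300, 2026.

[13] A. N. Ravi, A. Vahid, and I. Shomorony, "Recovering a message from an incomplete set of noisy fragments," arXiv:2407.05544, 2024.

[14] J. Liu and N. Raviv, "Capacity achieving torn paper codes," arXiv:2609.00522, 2026.

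[15] R. Xu and L. Wang, "Achieving torn-paper channel capacity with successive revelation," arXiv:2608.24506, 2026.

[16] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.

[17] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, 1994.

[18] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Probl. Inf. Transm.*, 1967.

[19] G. D. Forney, Jr., *Concatenated Codes*. MIT Press, 1966.

[20] F. P. Preparata, A. M. Frieze, and E. Upfal, "On the power of universal bases in sequencing by hybridization," in *Proc. RECOMB*, 1999.

[21] A. Kalai, M. Mitzenmacher, and M. Sudan, "Tight asymptotic bounds for the deletion channel with small deletion probabilities," in *Proc. IEEE ISIT*, 2010.

[22] Y. Kanoria and A. Montanari, "Optimal coding for the binary deletion channel with small deletion probability," *IEEE Trans. Inf. Theory*, 2013.

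## Appendix A: Proof of Claim 1

Draw $D=\lceil N/\log n\rceil$ indices uniformly from $[N]$, independently of each other and of the channel. Let the dictionary be the corresponding list of blocks.

Condition on the labels and the outputs, and fix a pair $(a,B)$ of rank $j\ge32m^2$. The number of sampled indices among the $j$ counted by the rank is binomial with mean $Dj/N$. If it is at least half its mean, the required inequality holds. By Chernoff's bound and $m\ge\log n$, this fails with probability at most $e^{-Dj/(8N)}\le e^{-4m}$.

The expected number of pairs $(a,B)$ is at most
$$\sum_a\mathbb E\big[2^{|\mathcal K_a|}\big]=N(1+1/N)^K\le ne^{\nu}\le ne^m.$$
Some pair therefore fails with probability at most $ne^{-3m}\le1/n$. At least one dictionary does as well as this average. ∎

## Appendix B: Proof of Claim 2

Fix $u$ and take a set that attains $\sigma(u)$. Partition it according to the true labels, and drop the parts with $\bar\imath(u;B)\le\log n$. Since $\bar\rho$ is a minimum over partitions,
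$$2^{\sigma(u)}\le\sum_{|\mathcal I|\le j_0}\ \sum_{\mathcal P}\mathbb I\{\mathcal P\text{ is the partition of }\mathcal I\text{ by labels}\}\prod_{B\in\mathcal P}\frac{2^{\bar\imath(u;B)}}n.$$

For $|\mathcal I|=j$, the indicator equals $1$ with probability at most $N^{|\mathcal P|-j}$. Given such labels, different parts come from different blocks. The tuples $Y_B$ are then independent with laws $\bar Q$, and $\mathbb E[2^{\bar\imath(u;B)}]\le1$ for each of them. As $N\le n$, each term has expectation at most $N^{-j}$.

A set of size $j$ has at most $j!$ partitions, so
$$\mathbb E\big[2^{\sigma(u)}\big]\le\sum_{j\le j_0}\binom Kj\,j!\,N^{-j}\le\sum_{j\le j_0}\nu^j\le(1+\nu)^{j_0}.$$
Finally, $j_0\log(1+\nu)=O\big((1+m/\log n)\log m\big)=o(m)$. ∎

## Appendix C: Proof of Claim 3

Let $\mathcal R_a\subseteq\mathcal K_a$ be the set of reads that lie entirely inside block $a$. Put $\rho'_a=\min\{2m,\bar\rho(U_a;\mathcal R_a)\}$ if $|\mathcal K_a|\le j_0$, and $\rho'_a=0$ otherwise. Then $\sigma(U_a)\ge\rho'_a$. By Markov's inequality, $|\mathcal K_a|>j_0$ with probability at most $\eta$.

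Give each read in $\mathcal R_a$ a tag $\zeta_i$ consisting of its offset and its hint. Give the other reads in $\mathcal K_a$ a blank tag. There are at most $2mJ$ tags. Let $W'$ be the channel from a block to a tagged read, and let $Q'$ be the law of a tuple of its outputs when the block has law $P$.

Condition on labels with $|\mathcal K_a|\le j_0\le m$. For $B\subseteq\mathcal K_a$,
$$\mathbb E\Big[\frac{\bar Q(Y_B)}{Q'(Y_B,\zeta_B)}\Big]\le(2mJ)^{|B|}.$$
By Markov's inequality and a union bound, this ratio is at most $(2m^3J)^{|B|}$ for all $B$ simultaneously, except with probability at most $(1+m^{-2})^m-1=o(1)$.

We also have $\bar W(Y_B\mid U_a)\ge W'(Y_B,\zeta_B\mid U_a)$. For $B\subseteq\mathcal R_a$, the quantity $\log(W'/Q')$ is the information density $\imath(B)$ of block $a$. Outside the exceptional event, therefore,
$$\bar\imath(U_a;B)\ge\imath(B)-|B|\log(2m^3J)\qquad\text{for all }B\subseteq\mathcal R_a.$$
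Summing over the parts of any partition and taking expectations gives
$$\mu\ge\mathbb E[\min(\rho,2m)]-\nu\log(2m^3J)-2m(\eta+o(1)).$$
The claim follows from (5) and $\nu\log m=o(m)$. ∎

## Appendix D: Proof of Claim 4

The starting positions in $\mathcal R$, divided by $\log n$, converge to $\Pi$. Couple them so that, with probability $1-o(1)$, the two sets have equal size and corresponding points differ by $o(1)$. Since $I'_d\le b$, the function $F'_{\mathbf p}(B)$ is Lipschitz in the positions, uniformly over profiles. By (5), $\rho/m$ is uniformly integrable, uniformly over $P$. It therefore suffices to estimate $\imath(B)$ in probability, for a fixed number $j$ of reads with given offsets.

On the event that no hint is empty, the likelihoods are the same as for the channel that always gives the hint. We work with that channel. The contexts of a junction piece consist of revealed margin bits, so junction pieces cancel from $\imath(B)$. Call the remaining observation $\xi_B$ and its likelihood $W(\xi_B\mid U)$. It consists of one observation for each cell, and these are conditionally independent given $U$. Apart from at most $2j$ cells that contain an end of a read, the cell at $t\log n$ is observed through the channel that defines $I'_{d_B(t)}$.

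*Product inputs.* For the product distribution in the claim, $\imath(B)$ is a sum of $m/b$ independent terms with bounded second moments. Apart from boundedly many cells, their means are $I'_{d_B(t)}(p_t)$. Hence $\imath(B)/\log n-F'_{\mathbf p}(B)\to0$ in probability for each of the $2^j$ sets $B$. This proves the second assertion, and it gives $\liminf\mathsf C_m\ge C'_{b,T}$.

*Arbitrary inputs.* Fix an integer $q$. Divide the block into $q$ segments of whole cells, with lengths differing by at most $b$. Let $\mathbf p(u)$ be the profile that assigns to each segment the empirical distribution of its cells in $u$. At most $(m+1)^{q2^b}$ profiles arise in this way.

Call a segment *clean* if it contains no end of a read. At most $2j$ segments are not clean. Let $Q_{\mathbf p}$ be the law of $\xi_B$ when the cells are independent, follow $\mathbf p$ on the clean segments and are uniform elsewhere. Then
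$$\imath(B)=\log\frac{W(\xi_B\mid U)}{Q_{\mathbf p(U)}(\xi_B)}+\log\frac{Q_{\mathbf p(U)}(\xi_B)}{Q_P(\xi_B)}.\tag{17}$$

The ratio in the second term is at most $\sum_{\mathbf p}Q_{\mathbf p}(\xi_B)/Q_P(\xi_B)$, whose mean is at most the number of profiles. By Markov's inequality, the second term is at most $o(\log n)$ with probability $1-o(1)$, uniformly over $P$.

Given $U=u$, the first term is a sum of independent log-likelihood ratios, one for each cell. Each is at most $\max(b,\log m)$, and its negative part has a bounded second moment. The variance of the sum is thus $O(m\log^2m)=o(\log^2n)$.

Consider a clean segment that has empirical distribution $p$ and is covered by $d$ reads of $B$. Its terms have total mean equal to $I'_d(p)$ times its number of cells. Every other segment contributes at most its length. Consequently, with probability $1-o(1)$, all sets $B$ satisfy
$$\imath(B)/\log n\le F'_{\mathbf p(U)}(B)+2jT/q+o(1).$$

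A partition has at most $j$ parts, and $U$ is independent of the starting positions. Taking expectations gives
$$\limsup\mathsf C_m\le C'_{b,T}+2\,\mathbb E\big[|\Pi|^2\big]/q.$$
Letting $q\to\infty$ completes the proof. ∎

## Appendix E: Proof of Corollary 1

Put $a_b=\max_pI_1(p)$. The output on a word of length $b+b'$ can be generated from the outputs on its two parts and the $2(k-1)$ bits around the cut. Thus $a_{b+b'}\le a_b+a_{b'}+2(k-1)$, and $a_b/b$ converges by Fekete's lemma.

The partition into singletons gives $C_{b,T}\le\beta(\bar La_b/b-1)^+$. This proves the upper bound, and it shows that $C=0$ when $\bar LC_1\le1$.

Now let $\bar LC_1>1$, and put $\alpha=a_b/b$ for a large $b$. Use the constant profile that attains $a_b$. Since $I_d\ge I_1$ for $d\ge1$,
$$F_{\mathbf p}(B)-1\ge\alpha\Big|\bigcup_{s\in B}[s,s+\bar L)\Big|-1\ge\alpha\Big|\bigcup_{s\in B}[s+1/\alpha,s+\bar L)\Big|.$$
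The sum over any partition is at least $\alpha$ times the length covered by all the shortened intervals. As $T\to\infty$, these cover an expected fraction $1-e^{-\beta(\bar L-1/\alpha)}$ of $[0,T]$. Letting $b\to\infty$ gives the lower bound. ∎

## Appendix F: Proof of Corollary 2

For $0\le\eta\le1-1/\bar L$, define
$$\phi(\eta)=\lim_{T\to\infty}\frac1T\,\mathbb E\min_{\mathcal P}\sum_{B\in\mathcal P}\big(|\{d_B\ge1\}|-\eta\,|\{d_B=1\}|-1\big).$$
All summands are nonnegative. Splitting a part that meets several islands lowers the sum, so the minimum is a sum over islands. The number of reads in an island is geometric, and the limit exists by the renewal-reward theorem.

*Expanding $\phi$.* Order the reads from left to right. At $\eta=0$, a read contributes $\bar L-1$ if it is the first in its part. Otherwise it contributes $\bar L$ minus its overlap with the preceding read of its part. All contributions are minimized together by joining each read to its immediate predecessor exactly when their overlap exceeds $1$. This minimizer is almost surely unique. A read then contributes the smaller of $\bar L-1$ and the gap to its predecessor, which gives $\phi(0)=1-z$.

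In this partition, the overlaps of a read with its two neighbours in its own part are distributed as $\bar L-\Delta$ and $\bar L-\Delta'$. The length that it alone covers within its part is therefore $(\Delta+\Delta'-\bar L)^+$. By uniqueness of the minimizer and dominated convergence over islands,
$$\phi(\eta)=1-z-\Gamma\eta+o(\eta).\tag{18}$$
If $\bar L\le2$, that length is zero unless $\Delta$ or $\Delta'$ equals $\bar L$. Hence
$$\Gamma=\beta\Big[\bar Lz^2+2z\Big(\frac{1-z}\beta-(\bar L-1)z\Big)\Big]=2z(1-z)+\beta(2-\bar L)z^2.$$

*The upper bound.* Using $I_1\le a_b$ and $I_d\le b$ in (6) gives $C\le\phi(1-C_1)$. The capacity of the binary deletion channel satisfies $1-C_1=(1+o(1))\,\delta\log(1/\delta)$ as $\delta\to0$ [21], [22]. Now apply (18).

*The lower bound.* Fix a large $\alpha$, put $b=\lceil\alpha/\delta\rceil$, and use the uniform profile. A word is determined by one output, the deletion pattern and the deleted bits. Thus $I_1/b\ge1-h(\delta)-\delta$, where $h$ is the binary entropy function.

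Next consider two outputs of a uniform word. Call the outcome *bad* if two deletions, from either output, fall in the same run or in adjacent runs. Two positions at distance $i$ lie in the same or adjacent runs with probability $(i+1)2^{-i}$. A bad outcome therefore has probability $O(b\delta^2)$.

If the outcome is not bad, compare the two outputs from the left, treating the end of a string as a symbol. They first differ at the last position of the first run that lost a bit. One bit of advice identifies the damaged output, which can then be repaired from the other. Repeating this recovers the word with one bit of advice per deletion. Hence
$$b-I_2\le1+2b\delta+b\cdot O(b\delta^2)=O_\alpha(1),$$
and $I_d/b\ge1-O_\alpha(\delta)$ for all $d\ge2$.

By (7),
$$C\ge\phi\big(h(\delta)+\delta\big)-O_\alpha(\delta)-\kappa c\,\frac{\log b}b.$$
The last term equals $(\kappa c/\alpha+o(1))\,\delta\log(1/\delta)$, and $\kappa$ does not depend on $\delta$. Applying (18) and then letting $\alpha\to\infty$ completes the proof. ∎
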